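# A Short Proof of the Gaussian Privacy Guarantee for Decentralized Gossip Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy gossip averaging protects the data of one node with noise added throughout the network. Koskela and Kulkarni quantify this protection by comparing the view of an observer with a single Gaussian mechanism. In this work, we derive the comparison from one identity: replacing the change in the data by its projection onto the observed subspace leaves the view unchanged. The proof takes a few lines and gives the exact privacy profile of every pair of non-adaptive data streams, for every gossip matrix and set of observers. The theorem cannot be proved as originally printed, because its sensitivity must be maximized over signs, as it is in the authors' revised version. We prove the corrected theorem in full. A four-node graph refutes the original formula and its two adaptive variants, and we give valid replacements for those variants that are sharp up to a constant number of rounds.

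## 1 Introduction

In gossip averaging (Boyd et al., 2006), the nodes of a graph repeatedly mix their states with those of their neighbors. Each node sees only part of the computation. Pairwise network differential privacy (Cyffers et al., 2022) measures how much this partial view reveals about the data of another node.

**DP of Gossip Averaging.** Koskela and Kulkarni (2025), abbreviated KK below, write the view as the output of a linear system. Their main result (Thm. 8) bounds its differential privacy (DP) guarantee by that of a Gaussian mechanism, and their Thms. 9 and 10 are adaptive variants. The proof rests on two lemmas, each of which whitens a Gaussian vector with a singular value decomposition (SVD) and follows the hockey-stick divergence through the changes of coordinates. It takes the worst change in the data to be constant in time. The revised paper (Koskela and Kulkarni, rev., Thm. 2) maximizes over sign sequences instead, and keeps the route through two lemmas. This corrected statement is the main theorem that we reprove.

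**Matrix Mechanisms and Adaptivity.** Denisov et al. (2022) show, by rotating matrix factorizations, that Gaussian matrix mechanisms stay private when inputs depend on earlier outputs. Bellet et al. (2026, Thm. 8) extend this to rectangular and rank-deficient systems, including gossip averaging. The revised KK paper relies on their theorem for adaptivity, and cautions that gradients evaluated at unobserved states may not be covered. Fully adaptive composition of Gaussian mechanisms is due to Smith and Thakurta (2022), who build a simulator from Cholesky factors, and independently to Koskela et al. (2023).

**Our Approach.** We leave the noise as it is and modify the change in the data. The view is $H(x+u)$, where $x$ is the data and $u$ the noise, so a change $v$ in the data has the same effect as any $w$ with $Hw=Hv$. The shortest such $w$ gives the theorem. This is the factor-and-post-process idea of the matrix mechanism (Li et al., 2015), applied to $H=HP$ with $P$ the projector onto the row space of $H$. It is also the finite-dimensional picture behind the Cameron–Martin norm. The projector already appears in the sensitivity formulas of KK and Bellet et al. Our point is that this identity can replace both lemmas.

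**Our Contributions:**

- We prove the corrected main theorem, with tightness, without an SVD, whitening or divergence calculations (Thm. 3). The only imported result is the privacy profile of the ordinary Gaussian mechanism.
- We prove its known extension to contributions that depend on the view, without using a composition theorem (Thm. 4).
- For contributions that depend on unobserved states, we determine the best possible sensitivity up to a constant number of rounds (Thm. 5).
- We show that Thms. 8–10 of KK are false as printed, so the corrections are necessary (Prop. 6).

## 2 Background

### 2.1 Differential Privacy

**Definition 1.** *The privacy profile $\delta_{Y,Y'}(\varepsilon)$, $\varepsilon\ge0$, of two random variables $Y,Y'$ is the smallest $\delta$ such that, for all measurable sets $O$,*

$$\mathbb P(Y\in O)\le e^\varepsilon\,\mathbb P(Y'\in O)+\delta\quad\text{and}\quad \mathbb P(Y'\in O)\le e^\varepsilon\,\mathbb P(Y\in O)+\delta .$$

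The profile depends only on the two laws and records all their $(\varepsilon,\delta)$-DP guarantees. Applying the same measurable map to $Y$ and $Y'$ cannot increase it, as one sees by taking preimages. We call this *post-processing*. Inequalities between profiles are meant for all $\varepsilon\geq 0$, and $\sigma>0$ is fixed throughout.

**Lemma 2** (Gaussian mechanism; Balle and Wang, 2018)**.** *Let $w\in\mathbb R^d$ and $u\sim\mathcal N(0,\sigma^2I_d)$. The pair $(w+u,u)$ has profile $\delta_{\|w\|}$, where $\delta_0=0$ and*

$$\delta_\Delta(\varepsilon)=\Phi\Big(\frac{\Delta}{2\sigma}-\frac{\varepsilon\sigma}{\Delta}\Big)-e^\varepsilon\,\Phi\Big(-\frac{\Delta}{2\sigma}-\frac{\varepsilon\sigma}{\Delta}\Big),\qquad\Delta>0 .$$

Here $\Phi$ is the standard normal distribution function. The profile is strictly increasing in the *sensitivity* $\Delta$, since its derivative in $\Delta$ is $\sigma^{-1}\Phi'\big(\frac{\Delta}{2\sigma}-\frac{\varepsilon\sigma}{\Delta}\big)$.

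### 2.2 Projection onto the Row Space

For a matrix $H$, let $P$ be the orthogonal projector onto its row space. Since $v-Pv$ is orthogonal to every row,

$$HPv=Hv\qquad\text{for all }v. \tag{2.1}$$

In terms of the Moore–Penrose pseudoinverse, $P=H^+H$. We use the pseudoinverse only as notation.

### 2.3 Decentralized Learning and Network DP

There are $n$ nodes and $T$ rounds. In round $t$, node $k$ contributes $[x_t]_k$ and adds noise $[u_t]_k$, where the vectors $u_t\sim\mathcal N(0,\sigma^2I_n)$ are independent. Datasets $D,D'$ are neighbors at node $j$ if their contributions satisfy

$$x_t-x_t'=c_te_j,\qquad |c_t|\le1,\qquad t=1,\dots,T. \tag{2.2}$$

In the non-adaptive case, $x_t$ and $x'_t$ are fixed vectors. In the adaptive case, they are measurable functions of the past, and (2.2) holds whenever both are evaluated at the same argument. The network DP guarantee of node $j$ is the worst-case profile of the observer's views $y$ and $y'$ under $D$ and $D'$.

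## 3 Privacy Analysis

### 3.1 Gossip Averaging as a Linear System

Let $W\in\mathbb R^{n\times n}$ be any gossip matrix. Following KK, but numbering the inputs from one, we consider

$$\theta_0=0,\qquad\theta_t=W\theta_{t-1}+B(x_t+u_t),\qquad y_t=C\theta_t .$$

Here $B=W$ with secure summation and $B=I_n$ without it. The matrix $C$ selects the observed coordinates. Stacking the rounds gives

$$y=H(x+u),$$

where $H$ is block lower triangular with blocks $CW^{t-s}B$ for $s\le t$. By (2.2), $x-x'=c\otimes e_j$. With $P=H^+H$, define

$$\Delta(c)=\|P(c\otimes e_j)\|,\qquad \Delta_*=\max_{c\in[-1,1]^T}\Delta(c).$$

### 3.2 Analysis of Non-Adaptive Compositions

**Theorem 3** (Main theorem)**.** *For non-adaptive streams satisfying (2.2), $\delta_{y,y'}=\delta_{\Delta(c)}$. Hence the network DP guarantee of node $j$ is exactly that of the Gaussian mechanism with noise scale $\sigma$ and sensitivity*

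$$\Delta_*=\max_{c\in\{-1,1\}^T}\|H^+H(c\otimes e_j)\|\le\sqrt T .$$

*Proof.* Let $w=P(x-x')$. By (2.1), the two views are

$$y=H(x'+w+u)\qquad\text{and}\qquad y'=H(x'+u).$$

They are the images of $w+u$ and $u$ under the same map, so $\delta_{y,y'}\le\delta_{\|w\|}$ by Lemma 2.

For the reverse inequality, assume $w\ne0$ and write $w=H^\top a$. The map $y\mapsto a^\top(y-Hx')/\|w\|$ sends the two views to $\mathcal N(\|w\|,\sigma^2)$ and $\mathcal N(0,\sigma^2)$, so $\delta_{\|w\|}\le\delta_{y,y'}$.

Finally, the convex function $\Delta(c)$ attains its maximum over the cube at a vertex, and $\Delta(c)\le\|c\|\le\sqrt T$. □

Thm. 8 of KK concerns $B=W$ and $C=e_i^\top$. Their vector $\widetilde x_T$ is $H(\mathbf 1\otimes e_j)$, where we read the exponent $T-1$ in its last entry as $T$, in agreement with their recursion. Their sensitivity $\|H^+\widetilde x_T\|$ is therefore $\Delta(\mathbf 1)$. By Thm. 3, the printed statement holds if and only if $\Delta(\mathbf 1)=\Delta_*$, so we have also proved it in every case where it is true.

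The proof uses no property of $H$. It therefore covers colluding observers and time-varying graphs as well.

### 3.3 Analysis of Adaptive Compositions

Dependence on the view costs nothing. To see this, we split $P$ into the orthogonal pieces revealed in each round and apply the same identity to each piece (Appendix A).

**Theorem 4.** *Suppose that $x_t$ and $x_t'$ are functions of $y_1,\dots,y_{t-1}$ satisfying (2.2). Then $\delta_{y,y'}\le\delta_{\Delta_*}$.*

Thms. 9 and 10 of KK allow another kind of adaptivity. The contribution of a node may depend on its own current state and, according to their Appendix C, on its earlier states. We call such contributions *local rules*. The observer need not see these states, and the sensitivity can then be larger (Appendix B).

**Theorem 5.** *Let $\kappa=\|B^+Be_j\|^2$, so that $\kappa=\|W^+We_j\|^2$ with secure summation and $\kappa=1$ without it.*

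1. *If $x_t$ and $x'_t$ are any functions of $\theta_1,\dots,\theta_{t-1}$ satisfying (2.2), then $\delta_{y,y'}\le\delta_{\sqrt{\kappa T}}$ for every $C$.*
2. *Suppose that the view contains $[\theta_T]_i$. Let $r<T$ be such that every node $k$ has an integer $0\le\ell_k<r$ with $(W^{\ell_k}B)_{ik}\neq0$. If $\delta_{y,y'}\le\delta_\Delta$ for all local rules satisfying (2.2), then $\Delta^2\ge\kappa(T-r)$.*

If $W$ is nonnegative, and positive on the edges of a connected undirected graph with $n\ge2$, one can take $r$ to be the diameter plus one. If $W$ is also invertible, then $\kappa=1$. For unrestricted local rules, gossip then improves on the local DP value $\Delta^2=T$ by at most $r$.

### 3.4 Observers Who Know Their Own Noise

Suppose that a coalition $\mathcal K$ with $j\notin\mathcal K$ knows its own contributions and noise. Append to the $t$th block row of $H$ the rows that read $[x_t+u_t]_k$ for $k\in\mathcal K$. Thms. 3 and 4 still apply, since their proofs hold for any block lower triangular matrix.

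The new row space is the orthogonal sum of these coordinate axes and the row space of $H$ with the columns of $\mathcal K$ set to zero. The vector $c\otimes e_j$ is orthogonal to the axes. Thus $\Delta(c)$ is computed by deleting the columns of $\mathcal K$ from $H$, which is the rule in Section 3.5 of KK.

## 4 Examples

**Necessity of the Corrections.** Take the complete graph on four nodes, remove the edge $\{1,3\}$, and average over closed neighborhoods:

$$W=\begin{bmatrix}1/3&1/3&0&1/3\\ 1/4&1/4&1/4&1/4\\ 0&1/3&1/3&1/3\\ 1/4&1/4&1/4&1/4\end{bmatrix}. \tag{4.1}$$

Each of Thms. 8–10 of KK claims the sensitivity $\Delta(\mathbf 1)$ for observer $i$, computed from the pair $(B,C)$ in the table below. There $S_j$ selects the closed neighborhood of $j$.

**Proposition 6.** *For the matrix (4.1), with $j=1$, $i=4$ and $T=2$, the claimed squared sensitivities and the values that any valid guarantee requires are as follows.*

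| Statement in KK | $(B,C)$ | Claimed | Required | Claimed, own noise known | Required, own noise known |
|---|---|---|---|---|---|
| Thm. 8 | $(W,e_i^\top)$ | $31/74$ | $43/74$ | $49/83$ | $61/83$ |
| Thm. 9 | $(W,S_j)$ | $62/87$ | $\ge5/4$ | $39/38$ | $\ge5/4$ |
| Thm. 10 | $(I_n,e_j^\top)$ | $20/11$ | $\ge19/10$ | $19/10$ | $2$ |

The computations are in Appendix C. Thm. 8 fails because $P$ can have negative entries even when $H$ has none. Thms. 9 and 10 fail even after maximizing over signs. Their proofs treat the rest of the network as post-processing of a view around node $j$, but the noise of the rest of the network feeds back into that view and is not independent of it.

**The Centralized Rate.** KK observe numerically that $\Delta(\mathbf 1)^2/T$ approaches $1/n$, and their revision studies this rate for symmetric $W$ using Toeplitz symbols. Replacing the change in the data gives a direct proof of the observation.

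**Proposition 7.** *Let $W$ be nonnegative, doubly stochastic and primitive, and let $B=W$ and $C=e_i^\top$. Then $\Delta(\mathbf 1)^2=T/n+O(1)$ as $T\to\infty$.*

*Proof.* Let $v=\mathbf 1\otimes e_j$, and let $w$ have blocks $w_t=(W^t)_{ij}\mathbf 1$. Both $Hv$ and $Hw$ have $t$th entry $\sum_{s\le t}(W^s)_{ij}$, so $\|Pv\|=\|Pw\|\le\|w\|$. Projecting $v$ onto the last row of $H$ alone gives a lower bound. Together,

$$\frac{\big(\sum_{t=1}^T(W^t)_{ij}\big)^2}{\sum_{t=1}^T\|e_i^\top W^t\|^2}\le\Delta(\mathbf 1)^2\le n\sum_{t=1}^T\big((W^t)_{ij}\big)^2 .$$

By the Perron–Frobenius theorem, $W^t\to\mathbf 1\mathbf 1^\top/n$ geometrically. Hence both bounds are $T/n+O(1)$. □

## 5 Conclusions and Outlook

The Gaussian guarantee for gossip averaging follows from $H=HP$ and post-processing. It is exact for fixed streams and remains valid when contributions depend on the view, but it can fail when they depend on unobserved states. The rules behind Thm. 5 satisfy (2.2) but use very large contributions. We leave open how much amplification remains when all nodes use clipped gradients of smooth convex losses.

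## A Proof of Thm. 4

The decomposition below is a coordinate-free form of the triangularization of Denisov et al. (2022). Padding the total conditional variance to a constant is a classical device from martingale limit theory.

*Proof.* Let $H_t$ be the $t$th block row of $H$. Let $V_t$ be the span of the rows of $H_1,\dots,H_t$, with $V_0=\{0\}$, and let $Q_t$ be the orthogonal projector onto $V_t\cap V_{t-1}^\perp$. Then

$$P=Q_1+\dots+Q_T,\qquad H_t=H_t(Q_1+\dots+Q_t).$$

Vectors in $V_t$ vanish after their $t$th block, so $H_t$ and $Q_t$ read only the first $t$ blocks of their argument.

Put $b=1$ under $D$ and $b=0$ under $D'$, and write $y$ for the view in either case. Evaluate both contribution rules along this view to obtain $x'$ and $v=x-x'=c\otimes e_j$. With $m_t=Q_tv$ and $z_t=bm_t+Q_tu$, we have

$$y_t=H_t(x'+bv+u)=H_t(x'+z_1+\dots+z_t).$$

By induction, $m_t$ is a function of $z_1,\dots,z_{t-1}$, and $y_t$ is a function of $z_1,\dots,z_t$. Neither function depends on $b$, so the view is a post-processing of $z$. The vectors $Q_tu$ are independent spherical Gaussians on mutually orthogonal subspaces. Thus, given $z_1,\dots,z_{t-1}$, the vector $z_t$ is spherical Gaussian on the range of $Q_t$, with mean $bm_t$ and scale $\sigma$.

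Along every trajectory, $\sum_{t\le T}\|m_t\|^2=\Delta(c)^2\le\Delta_*^2$. Append one more observation $z_{T+1}=bm_{T+1}+g$, where $g\sim\mathcal N(0,\sigma^2)$ is independent of $u$ and $m_{T+1}=(\Delta_*^2-\Delta(c)^2)^{1/2}$. The squared norms of the $m_t$ now sum to exactly $\Delta_*^2$. Multiplying the conditional densities, the likelihood ratio of $b=1$ to $b=0$ is

$$R=\exp\Big(\frac{L-\Delta_*^2/2}{\sigma^2}\Big),\qquad L=\sum_{t=1}^{T+1}\langle m_t,z_t\rangle .$$

Under $b=0$, each factor $\exp\big(\lambda\langle m_t,z_t\rangle-\lambda^2\sigma^2\|m_t\|^2/2\big)$ has conditional mean one. Hence $\mathbb E_0e^{\lambda L}=e^{\lambda^2\sigma^2\Delta_*^2/2}$ for all real $\lambda$, that is, $L\sim\mathcal N(0,\sigma^2\Delta_*^2)$.

Under $b=0$, the ratio $R$ therefore has the same law as the likelihood ratio of $\mathcal N(\Delta_*,\sigma^2)$ to $\mathcal N(0,\sigma^2)$ has under the latter. This law determines the profile, which equals $\max\{\mathbb E_0[R-e^\varepsilon]_+,\ \mathbb E_0[1-e^\varepsilon R]_+\}$. So the extended sequence $z$ has profile $\delta_{\Delta_*}$, and post-processing gives the claim. □

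## B Proof of Thm. 5

*Proof of part 1.* Every view is a post-processing of the view with $C=I_n$, to which Thm. 4 applies. For that view, $H=\Lambda(I_T\otimes B)$, where $\Lambda$ is block lower triangular with blocks $W^{t-s}$. Since $\Lambda$ is invertible, $P=I_T\otimes B^+B$ and $\Delta_*^2=\kappa T$. □

For part 2, the nodes send a test statistic to the observer at a scale that overwhelms the noise. Annamalai (2024) uses this idea for centralized DP-SGD with hidden states.

*Proof of part 2.* Assume $\kappa>0$. Write $p=B^+Be_j=B^\top a$, so that $p^\top e_j=\|p\|^2=\kappa$. Let $T_0=T-r$, and take $x_t=e_j$ and $x_t'=0$ for $t\le T_0$. With $b$ as in Appendix A,

$$S:=\sum_{t=1}^{T_0}a^\top(\theta_t-W\theta_{t-1})=\sum_{t=1}^{T_0}p^\top(be_j+u_t)\sim\mathcal N(b\kappa T_0,\ \sigma^2\kappa T_0).$$

Since $S$ is linear in the states, $S=\sum_ks_k$, where $s_k$ is a linear function of the states of node $k$ up to round $T_0$.

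Fix $K>0$. Under both datasets, let node $k$ contribute $Ks_k/(W^{\ell_k}B)_{ik}$ in round $T-\ell_k>T_0$, and zero in all other rounds after $T_0$. These are local rules satisfying (2.2). They give $[\theta_T]_i=KS+Z$, where $Z$ does not depend on $K$.

As $K\to\infty$, we have $[\theta_T]_i/K\to S$ almost surely. The difference between the probabilities of the event $\{[\theta_T]_i/K>\kappa T_0/2\}$ under $D$ and $D'$ therefore tends to

$$2\Phi\Big(\frac{\sqrt{\kappa T_0}}{2\sigma}\Big)-1=\delta_{\sqrt{\kappa T_0}}(0).$$

By assumption, this difference is at most $\delta_\Delta(0)$ for every $K$. Hence $\Delta^2\ge\kappa T_0$. □

## C Proof of Prop. 6

*Proof.* Write stacked vectors as (round 1 | round 2), so that $v=(c_1e_1\mid c_2e_1)$. Then $\Delta(c)^2=\sum_h\langle h,v\rangle^2/\|h\|^2$, where $h$ runs over an orthogonal basis of the row space of $H$. When node 4 knows its noise, we delete the fourth coordinate of each round before orthogonalizing.

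**Thm. 8.** The rows of $H$ are proportional to $(1,1,1,1\mid0)$ and $(5,7,5,7\mid6,6,6,6)$. Orthogonalizing turns the second into $(-1,1,-1,1\mid6,6,6,6)$, so

$$\Delta(c)^2=\frac{c_1^2}{4}+\frac{(6c_2-c_1)^2}{148}.$$

This is $31/74$ at $c=(1,1)$ and $43/74$ at $c=(-1,1)$. With known noise, the basis is $(1,1,1\mid0)$, $(-1,2,-1\mid9,9,9)$. Then $\Delta(c)^2=c_1^2/3+(9c_2-c_1)^2/249$, which gives $49/83$ and $61/83$. By Thm. 3, the larger values are the exact worst cases.

**Thm. 9.** The closed neighborhood of node 1 is $\{1,2,4\}$. The corresponding rows of $W$ have the same span as $f=(1,1,0,1)$ and $e_3$. An orthogonal basis of the row space of $H$ is

$$(f\mid0),\qquad(e_3\mid0),\qquad(0\mid f),\qquad(-2,1,0,1\mid0,0,9,0).$$

For every choice of signs, the claimed value is $\frac13+\frac13+\frac4{87}=\frac{62}{87}$. With known noise, $f$ becomes $(1,1,0)$ and the last vector becomes $(-1,1,0\mid0,0,6)$, giving $\frac12+\frac12+\frac1{38}=\frac{39}{38}$.

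Now take $b=1$ under $D$ and $b=0$ under $D'$, and use the rules

$$x_1=be_1,\qquad x_2=be_1-\theta_1+16[\theta_1]_2\,e_2-12[\theta_1]_3\,e_3 .$$

Each node uses only its own current state, and (2.2) holds. By (4.1), $4[\theta_1]_2-3[\theta_1]_3=b+[u_1]_1$. Node 4 therefore observes

$$4[\theta_2]_4=4\big(b+[u_1]_1\big)+b+\mathbf 1^\top u_2\sim\mathcal N(5b,\,20\sigma^2).$$

This observation alone requires a squared sensitivity of at least $25/20=5/4$.

**Thm. 10.** The claimed value comes from the basis $(e_1\mid0)$, $(0,1,0,1\mid3,0,0,0)$. For every choice of signs it is $1+\frac9{11}=\frac{20}{11}$, or $1+\frac9{10}=\frac{19}{10}$ with known noise.

However, node 4 receives the messages of node 2 as well as those of node 1. The row space of its view thus contains $(e_1\mid0)$ and $(0,0,0,1\mid3,0,0,0)$. By Thm. 3, non-adaptive streams with $c=(1,1)$ already require at least $19/10$. With known noise, the row space contains $(e_1\mid0)$ and $(0\mid e_1)$, and the required value is $2$. □
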